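\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.65cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Lg}{\mathcal L}
\newcommand{\Vna}{V_{\mathrm{na}}}
\newcommand{\Vad}{V_{\mathrm{ad}}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\title{The Sharp Exponent for the Cost of an Unobservable Mode\\ in Continuous-Time Markov Jump Linear Stochastic Systems}
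\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\vspace{-3em}

\begin{abstract}
Guo (2026) proved that hiding the mode of a continuous-time Markov jump linear system does not affect its stabilizability, provided that the noise is nondegenerate, the chain is irreducible, and the modes satisfy an observability rank condition. We determine how much hiding the mode can enlarge the state under the same assumptions. Let $\Vna$ and $\Vad$ be the optimal long-run average second moments of the state with and without mode observation, and suppose that the rank condition holds with $\nu$ blocks. We prove that $\Vad=O(\Vna^{2\nu-1}\log\Vna)$ as $\Vna\to\infty$, uniformly over systems of fixed dimension with bounded data and bounded nondegeneracy constants. Explicit systems with nineteen modes show that the exponent $2\nu-1$ is optimal for every $\nu$. For $\nu=1$, which is the condition of Xue and Guo (2001), the logarithm is necessary as well. The lower bounds hold for all admissible causal feedback laws.
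\end{abstract}

\section{Introduction}\label{sec:intro}
A controller that does not know the current dynamics of a plant must learn them from the state it is trying to keep small. The two tasks compete, because a small state carries little information. Markov jump linear systems with an unobservable mode are a basic model of this competition: the candidate dynamics are known, but each jump of the Markov chain creates a new identification problem. One can ask whether the missing information prevents stabilization. If it does not, one can ask how much larger the state must be.

With an observed mode, mean-square stabilizability is characterized by coupled algebraic Riccati equations~\cite{FangLoparo2002,CostaFragosoTodorov2013}. With a hidden mode, Caines and Zhang~\cite{CainesZhang1995} obtained time-averaged second-moment bounds, under sufficient conditions, for a feedback built on the Wonham filter. In discrete time, Xue and Guo~\cite{XueGuo2001} found an exact criterion under a full-rank distinguishability condition, and showed that it can be more restrictive than the criterion for an observed mode.

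For continuous time, Guo~\cite{Guo2026} recently proved that the two criteria coincide. That paper also replaced the full-rank condition by the weaker requirement that an observability matrix have full rank. Its feedback satisfies
\begin{equation}\label{eq:guo-bound}
 \E(|x_t|^2+|u_t|^2)\le Ce^{-\gamma t}|x_0|^2+B.
\end{equation}
The constant $B$ depends on a generic perturbation of the gains and on the inverse of a short-time Gramian. It is shown to be finite, but is not compared with what mode observation would allow. This leaves open whether the equivalence has a quantitative form, and whether the weaker rank condition has a price.

Related lower bounds are known in other settings. The error of the Wonham filter contains a logarithmic factor at high signal-to-noise ratio~\cite{Wonham1965,KhasminskiiZeitouni1996}; there the signal levels are given, whereas a controller can choose them. For constant unknown parameters, regret can grow exponentially with the controllability index~\cite{TsiamisEtAl2022}, and can become large near marginal stability~\cite{ZiemannSandberg2022}. To our knowledge, no sharp worst-case comparison of the optimal costs with hidden and observed Markov modes has been published.

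We give such a comparison for the long-run average of $\E|x_t|^2$, under the assumptions of~\cite{Guo2026}. Let $\Vad$ and $\Vna$ be its infima over adaptive and non-adaptive feedback, and let $\nu$ be the number of blocks needed in the observability matrix. Our first result is that
\[
 \Vad\le C(2+\Vna)^{2\nu-1}\log(2+\Vna),
\]
where $C$ depends only on the dimension and on bounds for the data and their nondegeneracy constants. Our second result is that the exponent cannot be lowered for any $\nu$, and that for $\nu=1$ the logarithm cannot be removed. Thus the worst-case loss is exactly a logarithmic factor under the condition of Xue and Guo, and each additional block raises the exponent by two.

The exponent has a simple interpretation. In our examples the stability margin is of order $\varepsilon$ and $\Vna$ is of order $1/\varepsilon$. The controller must then recognize a new mode within a time of order $\varepsilon$. During that time two candidate trajectories may separate by only $|x|\varepsilon^\nu$, against noise of size $\sqrt\varepsilon$. This suggests that $|x|^2$ must be of order $\varepsilon^{1-2\nu}$. A proof must also cover controllers that probe the system, or that learn the mode only during rare large excursions. The examples are built so that neither strategy improves the exponent.

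Section~\ref{sec:model} fixes the model, Section~\ref{sec:results} states the two theorems, and Section~\ref{sec:proof} proves them. Section~\ref{sec:conclusion} gives the conclusion. The auxiliary lemmas are proved in the appendices.

\medskip\noindent\textbf{Notation.}
We write $|\cdot|$ and $x\cdot y$ for the Euclidean norm and inner product, $\|\cdot\|$ for the operator norm, and $H^\dagger$ for the Moore--Penrose inverse. The Laplacian is $\nabla^2$. The total variation distance is $\operatorname{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Model and Preliminaries}\label{sec:model}
As in~\cite{Guo2026}, the system is
\begin{equation}\label{eq:model}
 dx_t=(A_{\theta_t}x_t+B_{\theta_t}u_t)\,dt+D\,dW_t,
 \qquad x_0=\xi,\quad\theta_0=i_0.
\end{equation}
Here $x_t\in\R^n$, $u_t\in\R^m$, $W$ is a standard Brownian motion, and $\theta$ is a Markov chain with $N$ states and generator $\Lambda=(\lambda_{ij})$. All matrices are known, and $x$ is observed continuously. Put $\Sigma=DD^\top$. Let $(\mathcal G_t)$ and $(\mathcal F_t^x)$ be the augmented filtrations of $(W,\theta)$ and of $x$.

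\begin{definition}
A \emph{non-adaptive feedback} is a progressively measurable rule $u_t=\mu_t(x_{[0,t]},\theta_{[0,t]})$. It is \emph{adaptive} if it does not depend on its second argument. It is \emph{admissible} if, for every $(\xi,i_0)$, equation~\eqref{eq:model} has a unique non-explosive strong solution with $\E\int_0^T|u_t|^2dt<\infty$ for all $T$.
\end{definition}

\begin{definition}
The cost of an admissible feedback is
\[
 J(u)=\sup_{\xi,i_0}\ \limsup_{T\to\infty}\frac1T\int_0^T\E_{\xi,i_0}|x_t|^2\,dt.
\]
Its infima over admissible non-adaptive and adaptive feedback are $\Vna$ and $\Vad$.
\end{definition}

Clearly $\Vna\le\Vad$. Admissibility gives $\E\sup_{t\le T}|x_t|^2<\infty$; see~\cite[Appendix~D]{Guo2026}. Suppose that each $f(\cdot,i)$ is $C^2$ with bounded second derivatives. It\^o's formula then gives, for bounded stopping times $\tau$,
\begin{equation}\label{eq:dynkin}
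 \E f(x_\tau,\theta_\tau)-\E f(x_0,\theta_0)=\E\int_0^\tau\Lg f\,dt,
\end{equation}
where, in mode $i$,
\[
 \Lg f=(A_ix+B_iu)\cdot\nabla f+\tfrac12\tr(\Sigma\operatorname{Hess}f)+\sum_j\lambda_{ij}f(x,j).
\]

\section{Main Results}\label{sec:results}
The assumptions are those of~\cite{Guo2026}, with the number of blocks $\nu\in\{1,\dots,n\}$ made explicit.

\medskip\noindent\textbf{A1.} $W$ and $\theta$ are independent, and $\Sigma\succ0$.

\medskip\noindent\textbf{A2.} $\theta$ is an exogenous, time-homogeneous and irreducible chain. Its stationary law is denoted by $\pi$.

\medskip\noindent\textbf{A3($\nu$).} For some $L\in\R^{m\times n}$, with $F_i=A_i-B_iL$ and $\Delta_{ij}=F_i-F_j$, the matrix
\[
 \mathcal O_{ij}^\nu=
 \begin{pmatrix}\Delta_{ij}\\ \Delta_{ij}F_i\\ \vdots\\ \Delta_{ij}F_i^{\nu-1}\end{pmatrix}
\]
has rank $n$ whenever $i\ne j$.

\medskip
A3($n$) is the assumption of~\cite{Guo2026}, and A3($1$) is that of~\cite{XueGuo2001}. Let $s_*$ be the infimum, over mode-dependent linear gains, of the spectral abscissa of the closed-loop second-moment equations. By~\cite[Theorem~3.1 and Remark~3.3]{Guo2026}, the conditions $\Vad<\infty$, $\Vna<\infty$ and $s_*<0$ are equivalent under A1, A2 and A3($n$). They hold exactly when
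\begin{equation}\label{eq:riccati}
 A_i^\top P_i+P_iA_i+\sum_j\lambda_{ij}P_j+I_n=P_iB_iB_i^\top P_i
\end{equation}
has a positive definite solution. The equivalence of $s_*<0$ with the solvability of~\eqref{eq:riccati} goes back to~\cite{FangLoparo2002} and needs no rank condition.

Let $\mathcal C(n,\nu,K)$ be the class of $n$-dimensional systems that satisfy A1, A2 and A3($\nu$), and for which all the numbers
\[
 \|A_i\|,\quad\|B_i\|,\quad\|B_i^\dagger\|,\quad\|L\|,\quad|\lambda_{ii}|,\quad\pi_i^{-1},\quad
 \|\Sigma\|,\quad\|\Sigma^{-1}\|,\quad\|(\mathcal O^\nu_{ij})^\dagger\|
\]
are at most $K$. The stability margin $-s_*$ is not restricted.

\begin{theorem}\label{thm:upper}
There is a constant $C=C(n,K)$ such that every system in $\mathcal C(n,\nu,K)$ with $\Vna<\infty$ satisfies
\[
 \Vad\le C(2+\Vna)^{2\nu-1}\log(2+\Vna).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\nu\ge1$ and $\alpha>0$. There are a system with $n=8\nu$, $m=4$, $N=19$ and $D=I_n$, and positive constants $K,c,C,\varepsilon_0$, with the following property. For $0<\varepsilon\le\varepsilon_0$, replace every $A_i$ by $A_i-\varepsilon I_n$. The resulting system belongs to $\mathcal C(n,\nu,K)$ and satisfies
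\[
 s_*=-2\varepsilon,\qquad \frac1{4\varepsilon}\le\Vna\le\frac C\varepsilon.
\]
Moreover,
\begin{enumerate}
 \item[\textnormal{(i)}] if $\nu=1$, then $\Vad\ge c\,\Vna\log\Vna$;
 \item[\textnormal{(ii)}] if $\nu\ge2$, then $\Vad\ge c\,\Vna^{2\nu-1-\alpha}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Any adaptive feedback satisfying~\eqref{eq:guo-bound} has $B\ge\Vad$. Hence no controller can make $B$ comparable with $\Vna$ in general, even under the condition of Xue and Guo. Under the assumption of~\cite{Guo2026}, no dimension-independent power of $\Vna$ suffices. When $8$ divides $n$, the best exponent in dimension $n$ lies between $n/4-1$ and $2n-1$. The differences $\Delta_{ij}$ in Theorem~\ref{thm:lower} do not depend on $\varepsilon$, so the loss is not caused by modes approaching one another.
\end{remark}

\begin{remark}
The cost $J$ does not charge for the input. The lower bounds therefore allow arbitrarily strong probing and arbitrarily high gain. Theorem~\ref{thm:upper} concerns $J$ only, and its feedback uses short, large inputs. For $\nu\ge2$ the theorems determine the exponent, but not whether the logarithm is needed.
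\end{remark}

\section{Proof of the Main Results}\label{sec:proof}
\subsection{Auxiliary lemmas}
The first lemma is a jump-system version of the classical cheap-control limit~\cite{KwakernaakSivan1972}. It yields an identity for the state cost in which the input does not appear.

\begin{lemma}\label{lem:cheap}
Assume A1 and A2, and let~\eqref{eq:riccati} have a positive definite solution. There are matrices $P_i\succeq0$, $S_i\succeq0$ and projections $\Pi_i$ onto $\im B_i$, not necessarily orthogonal, such that
\begin{gather}
 P_iB_i=0,\qquad S_i=A_i^\top P_i+P_iA_i+\sum_j\lambda_{ij}P_j+I_n,\label{eq:PS}\\
 S_i(I_n-\Pi_i)=0,\qquad|\Pi_ix|^2\le x^\top S_ix\quad(x\in\R^n).\label{eq:projection}
\end{gather}
For every input,
\begin{equation}\label{eq:cost-identity}
 \Lg(x^\top P_ix)=-|x|^2+x^\top S_ix+\tr(P_i\Sigma),
\end{equation}
and $\sum_i\pi_i\tr(P_i\Sigma)\le\Vna$.
\end{lemma}

The second lemma makes the trajectory separation of~\cite{Guo2026} quantitative.

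\begin{lemma}\label{lem:separation}
There are $c,d_*>0$, depending only on $n$ and $K$, such that every system in $\mathcal C(n,\nu,K)$ satisfies
\[
 \sup_{0\le t\le d}|(e^{F_it}-e^{F_jt})x|\ge c\,d^\nu|x|,
 \qquad i\ne j,\quad0<d\le d_*,\quad x\in\R^n.
\]
Also, for any square matrices $F_i,F_j$,
\begin{equation}\label{eq:kernel}
 \ker\mathcal O_{ij}^\nu=\{x:F_i^kx=F_j^kx\text{ for }1\le k\le\nu\}=\ker\mathcal O_{ji}^\nu.
\end{equation}
\end{lemma}

Identify $\R^4$ with the quaternions $\mathbb H$, and let $Q_8=\{\pm1,\pm\mathbf i,\pm\mathbf j,\pm\mathbf k\}$. The next lemma says that a random displacement of a certain form cannot decrease $\log(1+|y|^2)$ on average, whatever its size.

\begin{lemma}\label{lem:log}
Let $\varphi(y)=\log(1+|y|^2)$. For $y,\zeta\in\mathbb H$, the quantity
\[
 \frac18\sum_{q\in Q_8}\int_0^\infty e^{-\tau}\varphi(y+\tau q\zeta)\,d\tau-\varphi(y)
\]
is nonnegative. It is at least an absolute constant $c>0$ when $|\zeta|\ge|y|\ge1$.
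\end{lemma}

The last lemma is the standard combination of Girsanov's theorem and Pinsker's inequality.

\begin{lemma}\label{lem:tv}
Let $\Prob_\pm$ be the laws on $C([0,t];\R^n)$ of solutions of $dx_r=b^\pm(r,x_{[0,r]})\,dr+dW_r$ with the same initial point. Suppose that $\int_0^t(|b^+|^2+|b^-|^2)\,dr<\infty$ almost surely under both laws. Then, for either sign,
\[
 \operatorname{TV}(\Prob_+,\Prob_-)^2\le\frac14\,\E_\pm\int_0^t|b^+-b^-|^2\,dr.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
In this proof, $c$ and $C$ depend only on $n$ and $K$. Put $M=2+\Vna$. The matrices of Lemma~\ref{lem:cheap} satisfy
\begin{equation}\label{eq:M}
 \|P_i\|+\|S_i\|+\|\Pi_i\|^2\le CM.
\end{equation}
By~\eqref{eq:cost-identity}, the task is to keep $x_t^\top S_{\theta_t}x_t$ small on average.

\medskip\noindent\textit{Step 1. The adaptive feedback.}
We will fix $d_0\le\min\{d_*,1/3\}$, then $C_0\ge1$, and finally $\eta\in(0,d_0]$, all depending only on $n$ and $K$. Until $\eta$ is fixed, no constant $C$ depends on it. Set
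\[
 h=\eta/M,\qquad\ell=C_0\log(1/h),\qquad R=\ell h^{2-2\nu}\ge1,
\]
and define the window length
\[
 d(x)=\min\Bigl\{d_0,\ \max\bigl\{h,(\ell/|x|^2)^{1/(2\nu-1)}\bigr\}\Bigr\},\qquad d(0)=d_0.
\]
If $d(x)>h$, then $d(x)^{2\nu-1}|x|^2\le\ell$, so $d(x)|x|^2\le R$. Consequently,
\begin{equation}\label{eq:window}
 d(x)|x|^2\le R+h|x|^2\ \text{ for all }x,
 \qquad d(x)^{2\nu-1}|x|^2\ge\ell\ \text{ if }d(x)<d_0.
\end{equation}

The feedback works in periods $[t_k,t_{k+1})$, where $t_0=0$, $d_k=d(x_{t_k})$ and $t_{k+1}=t_k+2d_k+h^3$. A period begins with two windows of length $d_k$, on which $u_t=-Lx_t$. A window starting at time $a$ outputs the smallest $j$ that minimizes
\[
 \sup_{0\le r\le d_k}|x_{a+r}-e^{F_jr}x_a|.
\]
This is a residual comparison of the kind used in~\cite{XueGuo2001,Guo2026}. If both windows output the same $j$, put $v=\Pi_jx_{t_k+2d_k}$ and apply
\[
 u_t=-Lx_t-h^{-3}B_j^\dagger v
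\]
on the last interval, of length $h^3$. If the outputs differ, put $v=0$ and keep $u_t=-Lx_t$.

This is a measurable causal function of the state path. Each stage is a linear equation with a unique strong solution. At most $1+T/(2h)$ periods begin before time $T$, and $|u_t|$ is bounded by a constant multiple of $\sup_{r\le t}|x_r|$. Hence the feedback is admissible.

\medskip\noindent\textit{Step 2. Error probabilities in one period.}
Fix $k$, and let $\Prob_k$ and $\E_k$ denote conditioning on $\mathcal G_{t_k}$. Write
\[
 X=x_{t_k},\qquad i=\theta_{t_k},\qquad d=d_k,\qquad
 \omega=\sup_{t_k\le t\le t_{k+1}}|D(W_t-W_{t_k})|.
\]
Then $\E_k\omega^2\le Cd$ and $\Prob_k(\omega\ge r)\le Ce^{-cr^2/d}$. Whatever the chain does, Gronwall's inequality and~\eqref{eq:M} give
\begin{align}
 |x_t-X|&\le C(d|X|+\omega)&&\text{on the two windows},\label{eq:motion}\\
 |x_t|&\le C(|X|+\omega+|v|)&&\text{on }[t_k,t_{k+1}],\label{eq:size}\\
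 |v|^2&\le CM(|X|^2+\omega^2).&&\label{eq:v}
\end{align}
Fix $d_0$ so that the right side of~\eqref{eq:motion} is at most $|X|/4+C\omega$.

Let $\mathcal N=\{\omega\ge c_1d^\nu|X|\}$, with $c_1>0$ small. Outside $\mathcal N$, both windows start at a state of norm at least $|X|/2$. In a window without a jump, the residual of the true mode is at most $C\omega$. By Lemma~\ref{lem:separation}, every other residual is then at least $cd^\nu|X|/2-C\omega$. We can thus fix $c_1$ so that, outside $\mathcal N$, every window without a jump outputs its true mode.

If $d<d_0$, then~\eqref{eq:window} gives $\Prob_k(\mathcal N)\le Ce^{-c\ell}$. Fix $C_0$ so that this is at most $Ch^2$. If $d=d_0$, then trivially $\Prob_k(\mathcal N)\le d^2/d_0^2$. In both cases $\Prob_k(\mathcal N)\le Cd^2$. Define
\[
 E_1=\mathcal N\cup\{\text{a jump in }(t_k,t_k+d]\},\qquad
 E_2=\mathcal N\cup\{\text{a jump in }(t_k+d,t_{k+1}]\}.
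\]
The Markov property gives
\begin{equation}\label{eq:probabilities}
 \Prob_k(E_1\cup E_2)\le Cd,\qquad\Prob_k(E_1\cap E_2)\le Cd^2.
\end{equation}

\medskip\noindent\textit{Step 3. The cost of one period.}
Put
\[
 b_k=d\,X^\top S_iX,\qquad Z_k=d\,(MR+\eta|X|^2).
\]
By~\eqref{eq:window}, $Mh=\eta$ and $h\le d$,
\begin{equation}\label{eq:budget}
 Md+Md^2|X|^2+M^2h^3(1+|X|^2)\le CZ_k.
\end{equation}
On the two windows, \eqref{eq:motion} implies
\begin{equation}\label{eq:S-window}
 x_t^\top S_ix_t\le2X^\top S_iX+CM(d^2|X|^2+\omega^2).
\end{equation}
If the chain jumps, which has probability at most $Cd$, we use instead the bound $x_t^\top S_{\theta_t}x_t\le CM(|X|^2+\omega^2)$ on the windows. On the last interval, \eqref{eq:size} and~\eqref{eq:v} bound this quantity by $CM^2(|X|^2+\omega^2)$. Together with~\eqref{eq:budget}, these estimates give
\begin{equation}\label{eq:period-cost}
 \E_k\int_{t_k}^{t_{k+1}}x_t^\top S_{\theta_t}x_t\,dt\le4b_k+CZ_k.
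\end{equation}
We next show that
\begin{equation}\label{eq:recursion}
 \E_kb_{k+1}\le C\eta\,b_k+CZ_k.
\end{equation}
Write $X'=x_{t_{k+1}}$.

\smallskip\textit{Case 1. The outputs agree and $E_2$ does not occur.}
The common output $j$ is the true mode throughout the last interval. Since $B_jB_j^\dagger v=v$,
\[
 |X'-(I_n-\Pi_j)x_{t_k+2d}|\le C\bigl(h^3\sqrt M(|X|+\omega)+\omega\bigr).
\]
By~\eqref{eq:projection}, $b_{k+1}\le CM^2h^6(|X|^2+\omega^2)+CM\omega^2$. This case contributes at most $CZ_k$ to $\E_kb_{k+1}$.

\smallskip\textit{Case 2. All other outcomes.}
These lie in $E_1\cup E_2$. By~\eqref{eq:M}, \eqref{eq:window} and~\eqref{eq:size},
\[
 b_{k+1}\le CM\,d(X')|X'|^2\le CMR+C\eta(|X|^2+\omega^2+|v|^2).
\]
If $v\ne0$, the outputs agree, so $E_2$ occurs. If $E_1$ does not occur, the common output is $i$, and~\eqref{eq:projection} bounds $|v|^2$ by the right side of~\eqref{eq:S-window}. On $E_1\cap E_2$ we use~\eqref{eq:v}. Thus, throughout Case~2,
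\begin{align*}
 b_{k+1}\le{}&C\,\ind_{E_1\cup E_2}\bigl(MR+\eta|X|^2+\eta X^\top S_iX+Md^2|X|^2\bigr)\\
 &+C\,\ind_{E_1\cap E_2}M|X|^2+CM\omega^2.
\end{align*}
Now~\eqref{eq:probabilities} and~\eqref{eq:budget} give~\eqref{eq:recursion}.

\medskip\noindent\textit{Step 4. Summation over periods.}
Fix $T>0$, and let $\tau$ be the first $t_k\ge T$. Then $\tau\le T+1$. Define the finite numbers
\[
 \mathsf I=\E\int_0^\tau|x_t|^2dt,\qquad
 \mathsf B=\E\sum_{k:\,t_k<T}b_k,\qquad
 \mathsf Z=\E\sum_{k:\,t_k<T}Z_k.
\]
Since $\{t_k<T\}\in\mathcal G_{t_k}$, inequality~\eqref{eq:recursion} gives $\mathsf B\le b_0+C\eta\mathsf B+C\mathsf Z$. For small $\eta$, it follows that $\mathsf B\le2b_0+C\mathsf Z$.

On the windows, \eqref{eq:motion} gives $|X|^2\le C(|x_t|^2+\omega^2)$. Hence
\[
 \mathsf Z\le CMR(T+1)+C\eta\mathsf I.
\]
Apply~\eqref{eq:dynkin} to~\eqref{eq:cost-identity} and use~\eqref{eq:period-cost}:
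\begin{align*}
 \mathsf I&\le\xi^\top P_{i_0}\xi+CM(T+1)+4\mathsf B+C\mathsf Z\\
 &\le CM|\xi|^2+CMR(T+1)+C\eta\mathsf I.
\end{align*}
Fix $\eta$ so that $C\eta\le1/2$ here as well. Dividing by $T$ and letting $T\to\infty$ gives $J(u)\le CMR$. With $\eta$ fixed, $R\le CM^{2\nu-2}\log M$, and the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
In this proof, $c$ and $C$ do not depend on $\varepsilon$, on the feedback, or on the parameter $\delta$ of Step~5.

\medskip\noindent\textit{Step 1. The system.}
There are one \emph{rest} mode, two \emph{control} modes $s\in\{+1,-1\}$, and sixteen \emph{transfer} modes $(s,q)$ with $q\in Q_8$. The nonzero transition rates are
\[
 \text{rest}\xrightarrow{\ 1/2\ }s,\qquad
 s\xrightarrow{\ 1\ }-s,\qquad
 s\xrightarrow{\ 1/8\ }(s,q),\qquad
 (s,q)\xrightarrow{\ 1\ }\text{rest}.
\]
The chain is irreducible, and each of the three groups has stationary probability $1/3$. Number the modes $i=0,\dots,18$, with $0$ for rest and $1,2$ for the control modes. Let $\chi$ be the indicator of the control modes.

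The state is $x=(w_0,w)$, where $w_0=(y,z)\in\mathbb H^2=\R^8$ and $w=(w_1,\dots,w_{\nu-1})$ with $w_k\in\R^8$. The input is $u\in\mathbb H$, and $D=I_n$. In a control or transfer mode with sign $s$, put
\[
 \zeta=z-sy.
\]
Writing dots for the drift at $\varepsilon=0$, set
\begin{equation}\label{eq:core}
 (\dot y,\dot z)=
 \begin{cases}
 (0,-\Gamma z)&\text{in the rest mode},\\
 (0,u)&\text{in a control mode},\\
 (q\zeta,\,sq\zeta)&\text{in the transfer mode }(s,q).
 \end{cases}
\end{equation}
The controller should thus hold $z$ near $sy$. Any mismatch $\zeta$ is conserved by the transfer drift and displaces $y$. The remaining terms determine how fast the sign can be learned.
\begin{itemize}
 \item If $\nu=1$, take $\Gamma=2$ and, in mode number $i$, add $5i\,(y\mathbf k,z\mathbf k)$ to~\eqref{eq:core}.
 \item If $\nu\ge2$, fix $\Gamma\ge20$ so large that $\beta=1+(\nu-1)/\Gamma$ satisfies $2\nu/\beta\ge2\nu-\alpha$. In the rest mode let $\dot w=-\Gamma w$. In mode $i\ge1$ let
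 \begin{equation}\label{eq:chain}
 \dot w_k=w_{k-1}-2w_k\quad(1\le k\le\nu-2),\qquad
 \dot w_{\nu-1}=w_{\nu-2}-(1+i)w_{\nu-1}.
 \end{equation}
\end{itemize}
This defines $A_i$ and $B_i$. We then add $-\varepsilon x$ to the drift, with $0\le\varepsilon\le1$.

We check A3($\nu$) with $L=0$. The shift does not change $\ker\mathcal O_{ij}^\nu$, so take $\varepsilon=0$. For $\nu=1$, the state matrices in~\eqref{eq:core} have norm at most $2$. Hence $|\Delta_{ij}x|\ge(5-4)|x|$.

Let $\nu\ge2$ and $\mathcal O^\nu_{ij}x=0$. If $i,j\ge1$, the last block of $\Delta_{ij}x$ is $(j-i)w_{\nu-1}$. So the last block of $A_i^kx$ vanishes for $0\le k<\nu$. By~\eqref{eq:chain}, this gives successively $w_{\nu-1}=0,\dots,w_0=0$.

By~\eqref{eq:kernel}, it remains to treat $i=0$. Then $\Delta_{0j}$ annihilates both $x$ and $A_0x+\Gamma x=((\Gamma y,0),0)$. For $k\ge1$, block $k$ of $-\Delta_{0j}x$ is $w_{k-1}+\gamma_kw_k$, with $\gamma_k\ge\Gamma-19>0$. Applying this formula with $k=1$ to the second vector gives $y=0$. Block $0$ of $\Delta_{0j}x=0$ now gives $z=0$, and the other blocks give $w=0$.

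By compactness, the systems with $0\le\varepsilon\le1$ lie in one class $\mathcal C(8\nu,\nu,K)$.

\medskip\noindent\textit{Step 2. Two constraints on every feedback of finite cost.}
Let $u$ be admissible with $V=J(u)<\infty$. Start with $x_0=0$ and $\theta_0\sim\pi$. The upper limit of the time average of $\E|x_t|^2$ is at most $V$. Hence $\E|x_{T_k}|^2$ is bounded along some sequence $T_k\to\infty$. Write
\[
 \av f=\limsup_{k\to\infty}\frac1{T_k}\int_0^{T_k}\E f_t\,dt.
\]
For a function $f$ as in~\eqref{eq:dynkin}, the average of $\E\Lg f$ over $[0,T_k]$ tends to zero.

Let $g(y)$ be $|y|^2$ or $\varphi(y)=\log(1+|y|^2)$. Define $\widehat g=g(y)$ in the rest and control modes, and
\[
 \widehat g=\int_0^\infty e^{-\tau}g(y+\tau q\zeta)\,d\tau\qquad\text{in mode }(s,q).
\]
The transfer drift conserves $\zeta$. Integration by parts shows that it contributes $\widehat g-g(y)$ to $\Lg\widehat g$, which cancels the contribution of the jump to rest. The extra drift for $\nu=1$ contributes nothing, because $\widehat g$ is invariant under right multiplication of $(y,z)$ by a unit quaternion. Therefore
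\begin{equation}\label{eq:generator}
 \Lg\widehat g=-\varepsilon\,x\cdot\nabla\widehat g+\tfrac12\nabla^2\widehat g
 +\chi\Bigl[\frac18\sum_q\int_0^\infty e^{-\tau}g(y+\tau q\zeta)\,d\tau-g(y)\Bigr].
\end{equation}
We have $y+\tau q\zeta=(1-s\tau q)y+\tau qz$, and left multiplication by a quaternion is a scalar multiple of an isometry. So, in mode $(s,q)$,
\begin{equation}\label{eq:laplacian}
 \nabla^2\widehat g=\int_0^\infty e^{-\tau}\bigl(|1-s\tau q|^2+\tau^2\bigr)(\nabla^2g)(y+\tau q\zeta)\,d\tau.
\end{equation}

First take $g=|y|^2$ and write $U=\widehat g$. In a transfer mode, $U=|y|^2+2y\cdot q\zeta+2|\zeta|^2$. In all modes, $|y|^2/2\le U\le8|x|^2$ and
\begin{equation}\label{eq:LU}
 \Lg U=-2\varepsilon U+\tfrac12\nabla^2U+2\chi|\zeta|^2,\qquad4\le\tfrac12\nabla^2U\le C.
\end{equation}
Averaging gives the first constraint:
\begin{equation}\label{eq:energy}
 4+2\av{\chi|\zeta|^2}\le16\,\varepsilon V.
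\end{equation}

Next take $g=\varphi$. Then $x\cdot\nabla\widehat\varphi\le2$ and $\nabla^2\varphi\ge4/(1+|y|^2)$. By~\eqref{eq:laplacian} and Lemma~\ref{lem:log}, the last two terms in~\eqref{eq:generator} are nonnegative. Consider the sign error
\[
 \mathcal E_t=\{\theta_t\text{ is a control mode }s,\text{ and }s\,y_t\cdot z_t\le0\}.
\]
On $\mathcal E_t$ we have $|\zeta|\ge|y|$. If $|y|\le1$, the Laplacian term is at least $1$. If $|y|\ge1$, the bracket is at least $c$ by Lemma~\ref{lem:log}. Thus $\Lg\widehat\varphi\ge-2\varepsilon+c\ind_{\mathcal E_t}$, which gives the second constraint:
\begin{equation}\label{eq:error}
 \av{\ind_{\mathcal E}}\le C\varepsilon.
\end{equation}
This bound does not involve $V$. Every feedback of finite cost must make sign errors rarely, however large it allows the state to be.

\medskip\noindent\textit{Step 3. The non-adaptive cost.}
For $\varepsilon>0$, \eqref{eq:energy} gives $\Vna\ge1/(4\varepsilon)$. For the upper bound, use $u=-\kappa\zeta$ in the control modes and $u=0$ elsewhere, with $\kappa=1000/\varepsilon$. Put
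\[
 f_1=U+\frac2\kappa\chi|\zeta|^2,\qquad
 f_2=\begin{cases}|z|^2&\text{in the rest mode},\\3|\zeta|^2&\text{otherwise}.\end{cases}
\]
Both functions are invariant under the rotation used for $\nu=1$. The input contributes $-4\chi|\zeta|^2$ to $\Lg f_1$, and $|z\pm y|^2\le2|w_0|^2$. Hence~\eqref{eq:LU} gives
\[
 \Lg f_1\le-\varepsilon|y|^2+\frac4\kappa|w_0|^2+C.
\]
Up to an additive constant, $\Lg f_2$ is at most $-2|z|^2+3|y|^2$ in the rest mode. The corresponding bounds are $(3-6\kappa)|\zeta|^2+24|y|^2$ in a control mode and $-|\zeta|^2+2|y|^2$ in a transfer mode. Since $|\zeta|^2\ge|z|^2/2-|y|^2$,
\[
 \Lg f_2\le-\tfrac12|z|^2+25|y|^2+C.
\]
Finally, the drift of $w$ gives $\Lg|w|^2\le|w_0|^2-2|w|^2+C$ in every mode. Adding these inequalities,
\[
 \Lg\Bigl(\frac{103}\varepsilon f_1+4f_2+|w|^2\Bigr)\le-\tfrac12|x|^2+\frac C\varepsilon.
\]
The function on the left is nonnegative, so~\eqref{eq:dynkin} gives $\Vna\le C/\varepsilon$.

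The shift lowers $s_*$ by $2\varepsilon$. The cost is finite for each $\varepsilon>0$, and~\eqref{eq:energy} excludes finite cost at $\varepsilon=0$. The criterion recalled in Section~\ref{sec:results} therefore gives $s_*=-2\varepsilon$.

In the remaining steps, the feedback of Step~2 is adaptive.

\medskip\noindent\textit{Step 4. Proof of \textnormal{(i)}.}
We use an entropy balance for the posterior, in the spirit of Duncan's identity~\cite{Duncan1970}. Let $p_i(t)=\Prob(\theta_t=i\mid\mathcal F^x_t)$. Let $a_i(t)$ be the drift of mode $i$ evaluated at $(x_t,u_t)$, and put $\bar a=\sum_ip_ia_i$. Each $a_i$ is $\mathcal F_t^x$-adapted, with $\E\int_0^T|a_i|^2dt<\infty$. The filtering equation~\cite{Wonham1965,FKK1972} (see also~\cite[Theorem~8.1]{LiptserShiryayev1977}) reads
\[
 dp_i=\sum_j\lambda_{ji}p_j\,dt+p_i(a_i-\bar a)\cdot d\overline W_t,
\]
where $\overline W$ is the innovation Brownian motion. Each $p_i$ solves a scalar linear equation with nonnegative forcing and $p_i(0)>0$, so it stays positive.

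Write $p_\pm$ for the posteriors of the two control modes, and put
\[
 p=p_++p_-,\qquad\underline p=\min\{p_+,p_-\},\qquad
 H=\sum_{s=\pm}p_s\log\frac p{p_s}\in[0,\log2].
\]
The drift of $p_s$ is at least $p_{-s}-2p_s$, and $|a_+-a_-|=5|x|$. By It\^o's formula, the drift of $H$ is at least
\[
 \sum_s(p_{-s}-2p_s)\log\frac p{p_s}-\frac{p_+p_-}{2p}|a_+-a_-|^2
 \ \ge\ \frac p2\log\frac p{\underline p}-2\log2-\frac{25}2\,\underline p\,|x|^2.
\]
The stochastic integral in $dH$ is a martingale, since its integrand is bounded by $C\max_i|a_i|$. The inequality $\log r\ge1-1/r$ gives
\[
 p\log(p/\underline p)\ge p\log(1/\varepsilon)-\underline p/\varepsilon.
\]
Since $H$ is bounded and $\E p=1/3$, averaging yields
\begin{equation}\label{eq:entropy}
 \tfrac13\log(1/\varepsilon)\le\varepsilon^{-1}\av{\underline p}+4\log2+25\av{\underline p|x|^2}.
\end{equation}
Moreover,
\[
 \Prob(\mathcal E_t\mid\mathcal F_t^x)\ge\underline p,\qquad
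 \E[\chi|\zeta|^2\mid\mathcal F_t^x]=p_+|z-y|^2+p_-|z+y|^2\ge2\underline p|x|^2.
\]
By~\eqref{eq:energy} and~\eqref{eq:error}, the right side of~\eqref{eq:entropy} is at most $C+C\varepsilon V$. For small $\varepsilon$, we obtain $V\ge c\varepsilon^{-1}\log(1/\varepsilon)$. With Step~3, this proves (i).

\medskip\noindent\textit{Step 5. Proof of \textnormal{(ii)}.}
A long stay in the rest mode erases whatever the controller has stored in $w$. We show that the next sign is then expensive to learn quickly.

Let $\varepsilon\le\delta<1$, and define $t_*>0$ by $e^{-\Gamma t_*}=\delta^{\nu-1}$. For $t>t_*+\delta$, let $\mathcal B_t$ be the following event: the last jump up to time $t$ occurs at a time $a\in(t-\delta,t]$, and the chain is in the rest mode on $[a-t_*,a)$. On this event the chain stays in one control mode on $[a,t]$. By stationarity,
\begin{equation}\label{eq:B-probability}
 \Prob(\mathcal B_t)=\tfrac16e^{-t_*}(1-e^{-2\delta})=:\varpi,\qquad\varpi\ge c\,\delta^\beta.
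\end{equation}
On $\mathcal B_t$, put $I_t=\int_a^t|w_{\nu-1}(r)|^2dr$.

Pair the mode paths on $[0,t]$ in $\mathcal B_t$ by reversing the sign on $[a,t]$. This operation preserves their law. Since $W$ and $\theta$ are independent, conditioning on almost every such path gives a solution of~\eqref{eq:model} with that deterministic mode path. Let $\Prob_\pm$ be the laws of $x$ for a pair.

The same rule $\mu_r(x_{[0,r]})$ is used for both paths, and the two control modes have the same input matrix. Thus the two drift functionals agree before $a$. On $[a,t]$, their difference has norm $|w_{\nu-1}|$ by~\eqref{eq:chain}. Each drift is almost surely square integrable under its own law, and hence under both. Lemma~\ref{lem:tv} gives, for either sign,
\[
 \Prob_+(y_t\cdot z_t\le0)+\Prob_-(y_t\cdot z_t\ge0)
 \ge1-\operatorname{TV}\ge\tfrac12-\tfrac12\operatorname{TV}^2\ge\tfrac12-\tfrac18\E_\pm I_t.
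\]
Averaging over the signs and the pairs, we get
\begin{equation}\label{eq:two-point}
 \Prob(\mathcal E_t)\ge\tfrac14\varpi-\tfrac1{16}\E[\ind_{\mathcal B_t}I_t].
\end{equation}

It remains to bound the information term. Write $\E^\theta$ for expectation given a mode path in $\mathcal B_t$. In~\eqref{eq:chain}, with the shift included, the impulse response from $w_0$ to $w_{\nu-1}$ at time $\tau\le1$ is $O(\tau^{\nu-2})$. Variation of constants, the Cauchy--Schwarz inequality and the It\^o isometry give
\[
 \E^\theta I_t\le C\delta\bigl(1+\E^\theta|w(a)|^2\bigr)+C\delta^{2\nu-2}\,\E^\theta\!\int_a^t|w_0(r)|^2dr.
\]
The stay in the rest mode gives
\[
 \E^\theta|w(a)|^2\le\delta^{2\nu-2}\,\E^\theta|x_{a-t_*}|^2+C.
\]
On $[a,t]$, we have $|w_0|^2\le3|y|^2+2|\zeta|^2$. The drift of $y$ there is $-\varepsilon y$, so $\E^\theta|y_r|^2\le\E^\theta|x_a|^2+4\delta$. Hence
\[
 \E^\theta I_t\le C\delta+C\delta^{2\nu-1}\E^\theta\bigl(|x_{a-t_*}|^2+|x_a|^2\bigr)
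 +C\delta^{2\nu-2}\,\E^\theta\!\int_{t-\delta}^t\chi|\zeta|^2dr.
\]
Jumps out of the rest mode have intensity at most one. By the compensation formula,
\[
 \E\bigl[\ind_{\mathcal B_t}(|x_{a-t_*}|^2+|x_a|^2)\bigr]
 \le\int_{t-\delta}^t\E\bigl(|x_{r-t_*}|^2+|x_r|^2\bigr)\,dr.
\]
Average in $t$, and use~\eqref{eq:energy} and $\varepsilon\le\delta$:
\begin{equation}\label{eq:information}
 \av{\ind_{\mathcal B}I}\le C\delta\varpi+C\delta^{2\nu}V+C\delta^{2\nu-1}\varepsilon V
 \le C\delta\varpi+C\delta^{2\nu}V.
\end{equation}

For $\delta$ below a fixed constant, \eqref{eq:error} and~\eqref{eq:B-probability}--\eqref{eq:information} now imply
\[
 \delta^\beta\le C_1(\varepsilon+\delta^{2\nu}V)
\]
with a constant $C_1\ge1$. For small $\varepsilon$ we may take $\delta=(2C_1\varepsilon)^{1/\beta}\ge\varepsilon$. Then
\[
 V\ge\varepsilon\,\delta^{-2\nu}\ge c\,\varepsilon^{1-2\nu/\beta}\ge c\,\varepsilon^{-(2\nu-1-\alpha)}.
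\]
The adaptive feedback was arbitrary, so Step~3 gives (ii).
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Under the assumptions of~\cite{Guo2026}, adaptive and non-adaptive feedback stabilize the same systems, but their optimal state costs can be far apart near the common stability boundary. For bounded data and bounded nondegeneracy constants, the worst-case loss is governed by the number $\nu$ of blocks in the rank condition. It is a logarithmic factor when $\nu=1$. In general, $2\nu-1$ is the sharp exponent for the adaptive cost as a power of the non-adaptive cost. We have not determined the logarithmic correction for $\nu\ge2$, or the sharp exponent when input energy is also charged.

\appendix
\makeatletter
\renewcommand{\@seccntformat}[1]{Appendix~\csname the#1\endcsname\quad}
\makeatother

\section{Proof of Lemma~\ref{lem:cheap}}
\begin{proof}
Replacing $B_i$ by $B_i/\sqrt\rho$ does not change $s_*$. So, for $0<\rho\le1$, there are $P_i^\rho\succ0$ with
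\[
 S_i^\rho:=A_i^\top P_i^\rho+P_i^\rho A_i+\sum_j\lambda_{ij}P_j^\rho+I_n
 =\rho^{-1}P_i^\rho B_iB_i^\top P_i^\rho.
\]
Run the noise-free system from $(\xi,i)$ with $u=-B_\theta^\top P_\theta^1x$. By~\eqref{eq:riccati}, this closed loop is mean-square stable. Completing the square with $P^\rho$ and with $P^1$ gives
\[
 \xi^\top P_i^\rho\xi\le\E\int_0^\infty(|x|^2+\rho|u|^2)\,dt
 \le\E\int_0^\infty(|x|^2+|u|^2)\,dt=\xi^\top P_i^1\xi.
\]
Along a sequence $\rho\to0$, we therefore have $P_i^\rho\to P_i\succeq0$ and $S_i^\rho\to S_i\succeq0$, with $\rank S_i\le\rank B_i$. Since $P_i^\rho B_iB_i^\top P_i^\rho=\rho S_i^\rho\to0$, we obtain~\eqref{eq:PS}.

For $x\in\im B_i$ we have $P_ix=0$, and so
\[
 x^\top S_ix=|x|^2+\sum_{j\ne i}\lambda_{ij}x^\top P_jx\ge|x|^2.
\]
With the rank bound, this shows that $\R^n=\im B_i\oplus\ker S_i$. Let $\Pi_i$ project onto the first summand along the second. Then $x^\top S_ix=(\Pi_ix)^\top S_i(\Pi_ix)\ge|\Pi_ix|^2$, which proves~\eqref{eq:projection}.

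Identity~\eqref{eq:cost-identity} follows from~\eqref{eq:PS}. If $J(u)<\infty$, fix an initial pair and choose $T_k\to\infty$ with $\E|x_{T_k}|^2$ bounded. Average~\eqref{eq:cost-identity} over $[0,T_k]$. Since $S_i\succeq0$ and $\Prob(\theta_t=i)\to\pi_i$, we get $J(u)\ge\sum_i\pi_i\tr(P_i\Sigma)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:separation}}
\begin{proof}
For $k\ge1$,
\[
 \Delta_{ij}F_i^{k-1}=(F_i^k-F_j^k)-F_j(F_i^{k-1}-F_j^{k-1}).
\]
Induction gives~\eqref{eq:kernel}. Let $f(t)=(e^{F_it}-e^{F_jt})x$. The same identity and $|\mathcal O_{ij}^\nu x|\ge|x|/K$ give $\max_{1\le k\le\nu}|f^{(k)}(0)|\ge c|x|$.

Let $d\le1$. All norms on polynomials of degree at most $\nu$ on $[0,1]$ are equivalent. After rescaling, the Taylor polynomial of $f$ of degree $\nu$ therefore has supremum norm at least $cd^\nu|x|$ on $[0,d]$. The remainder is at most $Cd^{\nu+1}|x|$, so the claim holds for small $d_*$.
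\end{proof}

\section{Proof of Lemma~\ref{lem:log}}
\begin{proof}
We may assume $\zeta\ne0$. Put
\[
 t=\frac{|\zeta|}{\sqrt{1+|y|^2}},\qquad r=t\tau,\qquad
 \sigma_q=\frac{(y\cdot q\zeta)^2}{(1+|y|^2)|\zeta|^2}\in[0,1].
\]
The average of $\varphi(y\pm\tau q\zeta)-\varphi(y)$ over the two signs is
\[
 \tfrac12\log\bigl((1-\sigma_q)(1+r^2)^2+\sigma_q(1-r^2)^2\bigr)
 \ge(1-\sigma_q)\log(1+r^2)+\sigma_q\log|1-r^2|,
\]
by concavity, for $r\ne1$. The vectors $\zeta,\mathbf i\zeta,\mathbf j\zeta,\mathbf k\zeta$ are orthogonal and have length $|\zeta|$. Hence the mean of $\sigma_q$ over $Q_8$ is at most $1/4$. The quantity in the lemma is thus at least $G(t)/4$, where
\[
 G(t)=\int_0^\infty e^{-\tau}\psi(t\tau)\,d\tau,\qquad
 \psi(r)=3\log(1+r^2)+\log|1-r^2|.
\]

We claim that $\Psi(r)=\int_0^r\psi$ is positive for all $r>0$. On $(0,1)$ we have $e^{\psi(r)}-1=r^2(2-2r^4-r^6)$. So $\Psi$ first increases and then decreases on this interval. Also
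\[
 \Psi(1)=5\log2+6\arctan1-8=0.178\ldots>\tfrac18,
\]
so $\Psi>0$ on $(0,1]$. For $r>1$ we have $\psi(r)\ge\log(16(r-1))$. The integral of this lower bound from $1$ to any larger endpoint is at least $-1/16$. This proves the claim.

Integration by parts now gives
\[
 G(t)=\int_0^\infty e^{-\tau}\,\frac{\Psi(t\tau)}t\,d\tau>0.
\]
The function $G$ is continuous on $(0,\infty)$. Since $\Psi(r)/r\to\infty$, Fatou's lemma gives $G(t)\to\infty$ as $t\to\infty$. Hence $\inf_{t\ge1/\sqrt2}G(t)>0$. Finally, $|\zeta|\ge|y|\ge1$ implies $t\ge1/\sqrt2$.
\end{proof}

\section{Proof of Lemma~\ref{lem:tv}}
\begin{proof}
On path space, let $\tau_k$ be the minimum of $t$ and the first time at which $\int_0^\cdot(|b^+|^2+|b^-|^2)\,dr$ reaches $k$. Novikov's condition holds for the stopped drifts. By Girsanov's theorem~\cite[Chapters~6--7]{LiptserShiryayev1977}, the stopped laws have densities
\[
 \exp\Bigl(\int_0^{\tau_k}b^\pm\cdot dx_r-\frac12\int_0^{\tau_k}|b^\pm|^2dr\Bigr)
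\]
with respect to the stopped Wiener measure. The relative entropy of either with respect to the other is therefore $\frac12\E_\pm\int_0^{\tau_k}|b^+-b^-|^2dr$. By Pinsker's inequality, the squared total variation distance is at most half the relative entropy. This proves the bound for the stopped laws. Since $\Prob_\pm(\tau_k<t)\to0$, letting $k\to\infty$ proves the lemma.
\end{proof}

\end{document}
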